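# A Short Proof of the Central Limit Theorem for Sample Latent Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the central limit theorem of Bodwin, Chakraborty, Zhang and Nobel that justifies the tests in their method of Latent Association Mining in Binary Data (LAMB). The original proof has four lemmas. It computes fourth moments, applies the Lindeberg–Feller theorem to the numerator of the test statistic, and treats the denominator by a separate argument. We prove the full theorem from a pointwise bound on one summand and an identity that handles numerator and denominator together. The proof has no lemmas and quotes no central limit theorem or law of large numbers. Changing one line gives the same conclusion under a weaker hypothesis, which requires no inverse moments of the thresholds.

**Keywords:** latent correlation, binary observations, threshold model, self-normalized sums, square bias

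## 1 Introduction

Association between binary variables can be produced by differences among the samples. Two products may appear together in shopping baskets only because some customers buy nearly everything. Bodwin, Chakraborty, Zhang and Nobel (2017) separate this effect from underlying association by modeling each observation as a continuous vector cut at random thresholds. Their LAMB procedure repeatedly tests whether a variable is latently correlated with a set of other variables. Their main theorem (Theorem 1 in the version of November 29, 2017, to which we refer throughout) says that the test statistic is asymptotically standard normal under independence. The dimension, the set and the distributions may all change with the sample size.

This note gives a shorter and more self-contained proof. Each squared summand of the statistic is bounded by a function of the thresholds alone, and the mean of that function is exactly the quantity controlled by the hypothesis of the theorem. It follows that a normalized summand tends to zero when outcomes are weighted by its square. This one fact determines the joint limit of the numerator and the denominator.

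### 1.1 Related Work

The only written proof of the theorem that we know is the original one. Its Lemmas 0.1 and 0.2 supply moments up to order four, Lemma 1.1 verifies Lindeberg's condition, and Lemma 1.2 proves consistency of the variance estimator. Slutsky's theorem then combines the two limits. An evident shortcut is to quote Lyapunov's theorem in Lemma 1.1. Section 4.1 compares our argument with both versions. We keep the original conditioning argument for the mean and variance of a summand.

**Self-Normalized Sums.** The statistic is a sum divided by the square root of the corresponding sum of squares. The use of the joint characteristic function of these two sums goes back at least to Logan et al. (1973). Joint limits for triangular arrays are studied by Mason (2005), and Li et al. (2026) give necessary and sufficient conditions for a normal limit of the ratio. After a moment calculation, the theorem could also be deduced from the Berry–Esseen bound of Bentkus and Götze (1996). These results are much harder than the theorem at hand, and we use none of them.

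**Square Biasing.** Weighting the law of a summand by its square is classical. It underlies Kolmogorov's representation of infinitely divisible laws with finite variance; see Billingsley (1995, Section 28). The function $g$ in our proof is Kolmogorov's kernel with a quadratic term added to the exponent. Convergence of the weighted law to a point mass at zero is a restatement of Lindeberg's condition, and Goldstein (2009) uses the analogous restatement for zero biasing. Our contribution is to combine these known devices with the pointwise bound in (4), so that they replace the separate estimates of the original proof.

### 1.2 Organization

Section 2 illustrates the pointwise bound, and Section 3 recalls the model. The theorem and its entire proof are in Section 4. Section 5 weakens the hypothesis and gives an application, whose proof is in Appendix A.

## 2 Motivating Example

Let $X$ be Bernoulli with mean $p\in(0,1)$, and put $b=1/(p(1-p))$. The standardized variable $U=\sqrt b\,(X-p)$ satisfies $U^2\le b$, since $|X-p|\le 1$. Hence

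$$
\mathbb E U^4\le b\,\mathbb E U^2=b .
$$

The exact value is $b-3$, so this crude argument loses little. It uses only a pointwise bound and a variance bound. Both kinds of bound pass to averages and to products of independent factors, so the argument can be applied directly to a whole summand of the LAMB statistic.

## 3 Threshold model and latent correlation

The definitions in this section are those of Bodwin et al. (2017).

**Definition 3.1. (Threshold Model)** Let $Z\sim\varphi$ in $\mathbb R^d$ and $\theta\sim\nu$ in $(0,1)^d$ be independent random vectors, and suppose that each $Z_k$ has a continuous distribution function $F_k$. The binary observations and their standardized versions are

$$
X_k=\mathbb I\{Z_k\le F_k^{-1}(\theta_k)\},\qquad
U_k=\frac{X_k-\theta_k}{\sqrt{\theta_k(1-\theta_k)}},\qquad k\in[d].
$$

**Definition 3.2. (Latent Correlation)** The latent correlation of variables $k$ and $\ell$ is $\psi(k,\ell)=\mathbb E(U_kU_\ell)$. For nonempty $A\subseteq[d]$, put

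$$
U_A=\frac1{|A|}\sum_{k\in A}U_k,\qquad
\Psi(A)=\frac1{|A|^2}\sum_{k,\ell\in A}\psi(k,\ell)=\mathbb E U_A^2 . \tag{1}
$$

For each $n$, take $n$ independent replicates, indexed by $r$, of a threshold model with dimension $d_n$ and distributions $(\varphi_n,\nu_n)$. The sample latent correlation of $j$ and $A$, and its variance estimator, are

$$
\hat\psi_n(j,A)=\frac1n\sum_{r=1}^nU_{rj}U_{rA},\qquad
\hat\sigma_n^2(j,A)=\frac1n\sum_{r=1}^nU_{rj}^2U_{rA}^2 . \tag{2}
$$

We set $\hat\psi_n/\hat\sigma_n=0$ when $\hat\sigma_n=0$.

## 4 CLT for Sample Latent Correlation

We quote two general facts about random vectors $V_n$ and $V$ (van der Vaart, 1998, Theorems 2.13 and 2.3).

- *Lévy's continuity theorem.* If the characteristic functions of $V_n$ converge pointwise to that of $V$, then $V_n\xrightarrow{d}V$.
- *Continuous mapping.* If $V_n\xrightarrow{d}V$ and a measurable function $h$ is almost surely continuous at $V$, then $h(V_n)\xrightarrow{d}h(V)$.

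**Theorem 1. (Bodwin, Chakraborty, Zhang and Nobel)** *Fix $j$. For each $n$ let $A_n\subseteq[d_n]\setminus\{j\}$ be nonempty, and define*

$$
B_n=\frac1{|A_n|}\sum_{k\in A_n}\frac1{\theta_j(1-\theta_j)\,\theta_k(1-\theta_k)} . \tag{3}
$$

*Suppose that*

*(i) $Z_j$ is independent of $\{Z_k:k\in A_n\}$ under $\varphi_n$, for every $n$; and*

*(ii) $\Psi(A_n)^{-2}\,\mathbb E B_n=o(n)$.*

*Then*

$$
\sqrt n\;\frac{\hat\psi_n(j,A_n)}{\hat\sigma_n(j,A_n)}\xrightarrow{d}\mathcal N(0,1).
$$

As in the original statement, (ii) presupposes that $\Psi(A_n)>0$.

*Proof.* Write $A=A_n$, $B=B_n$, $\Psi=\Psi(A_n)$ and $W=U_jU_A$. Given $\theta$, each $X_k$ is Bernoulli with mean $F_k(F_k^{-1}(\theta_k))=\theta_k$, so $U_k$ has conditional mean zero and variance one. By (i), $U_j$ and $U_A$ are conditionally independent. Since $U_A^2\le|A|^{-1}\sum_{k\in A}U_k^2$ and $|X_k-\theta_k|\le1$,

$$
\mathbb E(W\mid\theta)=0,\qquad
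\mathbb E(W^2\mid\theta)=\mathbb E(U_A^2\mid\theta)\le1,\qquad
W^2\le B . \tag{4}
$$

In particular $\mathbb EW^2=\Psi$, so $\mathbb E^*Y:=\mathbb E(W^2Y)/\Psi$ is expectation under a probability measure $\mathbb P^*$, which depends on $n$. Put $\xi=W/\sqrt{n\Psi}$. As $B$ is a function of $\theta$, (4) and (ii) give

$$
\mathbb E^*\xi^2\le\frac{\mathbb E(W^2B)}{n\Psi^2}\le\frac{\mathbb EB}{n\Psi^2}\longrightarrow0 . \tag{5}
$$

Thus $\xi\to0$ in $\mathbb P^*$-probability.

Fix real $s,t$ and define $g:\mathbb R\to\mathbb C$ by

$$
e^{i(sx+tx^2)}=1+isx+x^2g(x),\qquad g(0)=it-s^2/2 .
$$

The function $g$ is continuous, by Taylor's formula at zero, and it vanishes at infinity. It is therefore bounded, and $\mathbb E^*g(\xi)\to g(0)$.

Let $\xi_1,\dots,\xi_n$ be the replicates of $\xi$, and put $S_n=\sum_r\xi_r$ and $Q_n=\sum_r\xi_r^2$. Since $\mathbb E\xi=0$ and $\mathbb E[\xi^2g(\xi)]=n^{-1}\mathbb E^*g(\xi)$, independence gives

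$$
\mathbb E\,e^{i(sS_n+tQ_n)}=\Bigl(1+\frac{\mathbb E^*g(\xi)}n\Bigr)^{n}\longrightarrow e^{\,it-s^2/2}. \tag{6}
$$

By Lévy's theorem, $(S_n,Q_n)\xrightarrow{d}(N,1)$ with $N$ standard normal. By (2), the statistic in the theorem is $S_n/\sqrt{Q_n}$, which converges in distribution to $N$ by continuous mapping. $\square$

### 4.1 Proofs compared

All three arguments below compute the mean and variance of $W$ by conditioning on $\theta$. The table lists their remaining steps.

| Task | Bodwin et al. (2017) | With Lyapunov's theorem | This note |
|---|---|---|---|
| Size of a summand | Fourth moment of $U_k$, Jensen's inequality for fourth powers, a second conditional factorization | As in the original | $W^2\le B$, used in (5) |
| Numerator | Cauchy–Schwarz and Markov inequalities, then the Lindeberg–Feller theorem | Lyapunov's theorem | Identity (6) |
| Denominator | Variance of $\hat\sigma_n^2$, then Chebyshev's inequality | As in the original | Already in (6) |
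| Ratio | Slutsky's theorem | Slutsky's theorem | Continuous mapping |

The first two arguments obtain the normal limit from a quoted central limit theorem, whose usual proof itself rests on Lévy's theorem. Here the limit is computed in (6). Including the denominator costs only the term $tx^2$ in the definition of $g$.

## 5 Thresholds without inverse moments

The proof used (ii) only to show that $\xi\to0$ in $\mathbb P^*$-probability. For that purpose the bound $B_n$ may be capped.

**Theorem 2. (Central Limit Theorem with a Capped Bound)** *Theorem 1 remains true if (ii) is replaced by the weaker condition*

*(ii′) $\Psi(A_n)^{-2}\,\mathbb E\min\{B_n,\ n\Psi(A_n)\}=o(n)$.*

*Proof.* In the proof of Theorem 1, replace (5) by

$$
\mathbb E^*\min\{\xi^2,1\}\le\frac{\mathbb E\bigl(W^2\min\{B,n\Psi\}\bigr)}{n\Psi^2}\le\frac{\mathbb E\min\{B,n\Psi\}}{n\Psi^2}\longrightarrow0 .\qquad\square
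$$

**Remark:** By (4), $\Psi(A_n)\le1$. If $\Psi(A_n)$ is also bounded away from zero, then (ii′) says exactly that $B_n/n\to0$ in probability.

Theorem 2 is useful for the threshold model with which LAMB is implemented. There $\theta_k=1-\exp(-\tau\alpha_k)$, where the $\alpha_k$ are constants and $\tau$ is a random propensity shared by all variables in a sample.

**Proposition 1.** *Let $\theta_k=1-\exp(-\tau\alpha_k)$, where the law of $\tau$ on $(0,\infty)$ does not depend on $n$. Suppose that the constants $\alpha_k$, which may depend on $n$, satisfy $0<c_n\le\alpha_k\le M$ for a fixed $M$.*

*(a) If $nc_n^2\to\infty$ and $\inf_n\Psi(A_n)>0$, then (ii′) holds.*

*(b) If $\tau$ is standard exponential, then $\mathbb EB_n=\infty$ for every $n$, so (ii) fails.*

**Remark:** The exponential law in (b) is the one used in the simulation study of Bodwin et al. Their Proposition 3 addresses (ii) for certain Gamma laws with shape at least three. It does not assume that $\Psi(A_n)$ is bounded away from zero, so part (a) complements it.

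## 6 Conclusion

The central limit theorem for sample latent correlation follows from the bound $W^2\le B$ and one joint characteristic function. The same argument applies when the inverse moments in the original hypothesis are infinite. Like the original theorem, our results concern the statistic computed from the true thresholds, and do not address the effect of estimating them.

## A Proofs and Derivations

**Proof of Proposition 1.** Since $e^y-1\ge y$,

$$
\frac1{\theta_k(1-\theta_k)}=\frac{e^{2\tau\alpha_k}}{e^{\tau\alpha_k}-1}\le\frac{e^{2M\tau}}{c_n\tau},
\qquad\text{and so}\qquad
B_n\le\frac{e^{4M\tau}}{c_n^2\tau^2}.
$$

Let $\gamma=\inf_n\Psi(A_n)$. Under the assumptions of (a), bounded convergence gives

$$
\frac{\mathbb E\min\{B_n,n\Psi(A_n)\}}{n\Psi(A_n)^2}
\le\frac1\gamma\,\mathbb E\min\Bigl\{\frac{e^{4M\tau}}{\gamma\,nc_n^2\,\tau^2},\,1\Bigr\}\longrightarrow0 .
$$

For (b), note that $\theta_k(1-\theta_k)\le\theta_k\le M\tau$. Hence

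$$
\mathbb EB_n\ge M^{-2}\int_0^\infty x^{-2}e^{-x}\,dx=\infty .\qquad\square
$$
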